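\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\BF}{\mathbb F}
\newcommand{\BR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\fC}{\mathfrak C}
\newcommand{\la}{\lambda}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title[State dimensions of poset-causal realizations]{State dimensions of poset-causal realizations:\ The logarithmic exponent for grids of every dimension and a dichotomy for classes of posets}
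\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proper rational matrix function whose block zero-pattern is prescribed by a finite poset has a state space realization with the same pattern, but this may take more states than its McMillan degree $n$. We study how many more. If the poset is a lattice of order dimension $d\geq 2$, then $n(1+\log_2 n)^{d-2}$ states suffice, whatever the number of subsystems. Our main result is that the exponent $d-2$ is optimal for every fixed $d\geq3$: on large $d$-dimensional grids, some stable transfer functions of degree at most $n$ require $c_d\,n(\log n/\log\log n)^{d-2}$ states. For an arbitrary class of finite posets we prove a dichotomy. Either the required number of states is unbounded already for McMillan degree two, or it is bounded by a polynomial in the McMillan degree. Two order-theoretic parameters decide which case occurs.
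\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{S:Intro}

In canal networks, supply chains and hierarchical control architectures, a subsystem affects only those that lie downstream of it. Shah and Parrilo \cite{SP08} described such one-way interactions by a finite poset $\cP=(P,\succeq)$, where $j\succeq i$ means that subsystem $j$ may act on subsystem $i$. A \emph{poset-causal system} is then given by
\begin{equation}\label{eqSys}
\dot x_i=\sum_{j\succeq i}(A_{ij}x_j+B_{ij}u_j),\qquad
y_i=\sum_{j\succeq i}(C_{ij}x_j+D_{ij}u_j),\qquad i\in P,
\end{equation}
with local states $x_i(t)\in\BR^{n_i}$. The local state, input and output dimensions are arbitrary and may be zero. The transfer function $F(\la)=D+C(\la I-A)^{-1}B$ satisfies $F_{ij}=0$ whenever $j\not\succeq i$. We call a proper real rational matrix function with this property \emph{$\cP$-causal}.

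A model or controller that is given as a $\cP$-causal function must be written in the form \eqref{eqSys} before it can be run on the network. Let $\delta_\cP(F)$ be the least total state dimension $\sum_i n_i$ with which this can be done, and let $\delta(F)$ be the McMillan degree. Realizing the block columns separately, as in Lessard, Kristalny and Rantzer \cite[Lemma 8]{LKR13}, gives
\begin{equation}\label{eqTrivial}
\delta(F)\leq\delta_\cP(F)\leq |P|\,\delta(F).
\end{equation}
The same paper shows that $\delta_\cP=\delta$ for chains, and contains an example on four nodes where equality fails. Kempker, Ran and van Schuppen \cite{KRvS12} developed structured notions of controllability and observability for coordinated linear systems. Ter Horst and Zeelie \cite{tHZ20} extended these to all posets and derived a Kalman-type reduction that keeps the zero-pattern. Their reduction need not be minimal, and they left the determination of minimal poset-causal realizations open. Du and Li \cite{DL26} study when a realization of dimension $\delta(F)$ can be given a prescribed sparsity pattern.

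In this paper we ask how large a minimal poset-causal realization can be. That is, we study
\[
\kappa_\cP(n):=\max\{\delta_\cP(F)\colon F \mbox{ is $\cP$-causal and } \delta(F)\leq n\},\qquad n\geq1,
\]
where the maximum runs over all input and output dimensions. The bound \eqref{eqTrivial} says little for a model of low degree on a large network, so we look for bounds that do not involve $|P|$.

For lattices, the order dimension provides such a bound. We show that $\kappa_\cP(n)\leq n(1+\log_2n)^{d-2}$ for every lattice of order dimension $d\geq2$ (Theorem \ref{T:Upper}). Our main result, Theorem \ref{T:Lower}, is that this exponent is correct in every dimension. If $\cP$ is the product of $d\geq3$ chains with $N$ elements each, and $\mu=\min\{n,N\}\geq3$, then
\begin{equation}\label{eqMain}
c_d\,n\Bigl(\frac{\log \mu}{\log\log \mu}\Bigr)^{d-2}\leq\kappa_\cP(n)\leq n(1+\log_2\mu)^{d-2},
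\end{equation}
where $c_d>0$ depends only on $d$. Thus each direction of information flow beyond the second costs one logarithm, up to a double logarithm. For grids with $d-2$ sides of length $N$ and two sufficiently long sides, the largest ratio $\delta_\cP/\delta$ has order exactly $(\log N)^{d-2}$ (Proposition \ref{P:Slab}).

We also characterize the classes of finite posets that admit any bound independent of the number of subsystems (Theorem \ref{T:Dich}). It is enough to test McMillan degree two: if $\kappa_\cP(2)$ is bounded on a class, then $\kappa_\cP(n)$ is bounded on that class by a polynomial in $n$. The degree of this polynomial necessarily depends on the class.

Several ingredients come from earlier work. The upper bound in \eqref{eqMain} combines multidimensional divide-and-conquer \cite{B80} with the classical fact that two chains of subspaces split simultaneously \cite{B67}. A related threshold between two and three variables is known for realization over polynomial rings \cite{RS79}. The lower bounds are covering arguments of the kind used in communication complexity; see \cite{FHLT15} for their relation to rank. Tomon \cite{T23} found the order $(\log n/\log\log n)^{d-2}$ as a lower bound for the worst ratio between the piercing and packing numbers of boxes in $\BR^d$, and our use of boxes of equal volume and many shapes is modelled on his. Here the piercing number must be compared with the rank of a causal matrix, and the main work is to construct that matrix. We do so by shifting the cells of a Faure net \cite{F82} and attaching to each shape a matrix with $d$ right inverses. Each inverse respects all directions but one, and any two differ by a matrix of small rank. The polynomial bound is in the spirit of Wagon's colouring theorem \cite{W80}.

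The paper is arranged as follows. Section \ref{S:Prelim} introduces the order parameters and some elementary estimates. The upper bound is proved in Section \ref{S:Upper} and the lower bounds in Section \ref{S:Lower}. Section \ref{S:Dich} treats arbitrary classes of posets.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Posets and structured degree}\label{S:Prelim}

\subsection{Order structures}

All posets are finite and nonempty. We write $[i,j]=\{k\colon j\succeq k\succeq i\}$. The \emph{grid} $\Gamma(N_1,\ldots,N_d)$ is the product of the chains $\{0,\ldots,N_c-1\}$, ordered componentwise. It is denoted by $\Gamma_N^d$ when all $N_c$ equal $N$. The $c$-th coordinate of a grid point $x$ is written $x_c$. The \emph{order dimension} of $\cP$ is the least $d$ for which $\cP$ is isomorphic to an induced subposet of a $d$-dimensional grid.

\begin{defn}
A pair $(I,J)$ of nonempty subsets of $P$ is \emph{complete} if $j\succeq i$ for all $i\in I$ and $j\in J$. A \emph{relay set} for such a pair is a subset of $P$ that meets every interval $[i,j]$ with $i\in I$ and $j\in J$. The \emph{relay number} $\tau(\cP)$ is the least $\tau$ such that every complete pair has a relay set with at most $\tau$ elements.

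The \emph{crown number} $\beta(\cP)$ is the largest $b\geq0$ for which there are $i^1,\ldots,i^b$ and $j^1,\ldots,j^b$ in $P$ with
\begin{equation}\label{eqCrown}
j^l\succeq i^k\iff k\neq l.
\end{equation}
\end{defn}

For $b\geq3$, condition \eqref{eqCrown} describes the standard example of dimension theory. Every lattice has $\tau=1$, since the join of $I$ is a relay. The posets of coordinated linear systems also have $\tau=1$, since there $J$ is a chain and its least element is a relay. The four-node example of \cite{LKR13}, with two maximal elements above two minimal ones, has $\tau=2$.

\subsection{Elementary estimates}

The constant term $D$ affects neither $\delta$ nor $\delta_\cP$. From now on all transfer functions are therefore strictly proper, so that $\delta(F)=0$ only if $F=0$. Parallel connection gives
\[
\delta_\cP(F+G)\leq\delta_\cP(F)+\delta_\cP(G).
\]
For $I,J\subseteq P$, let $F[I,J]$ be obtained from $F$ by replacing the blocks outside $I\times J$ by zero. Then $\delta(F[I,J])\leq\delta(F)$.

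\begin{lem}\label{L:Zero}
If $F[I,J]=0$, then $\delta(F[I,P])+\delta(F[P,J])\leq\delta(F)$.
\end{lem}

\begin{proof}[\bf Proof]
Take a classical minimal realization with state space $\cX$. Let $\cR$ be the subspace reachable from the inputs in $J$, and $\cN$ the subspace unobservable from the outputs in $I$. The assumption gives $\cR\subseteq\cN$. Moreover, $F[P,J]$ has a realization on $\cR$, and $F[I,P]$ has one on $\cX/\cN$.
\end{proof}

\begin{lem}\label{L:Complete}
If $F=F[I,J]$ for a complete pair $(I,J)$, then
\[
\delta_\cP(F)\leq(2^{\tau(\cP)}-1)\,\delta(F).
\]
\end{lem}

\begin{proof}[\bf Proof]
Let $K$ be a relay set with $|K|\leq\tau(\cP)$. For nonempty $S\subseteq K$, let $I_S$ be the set of lower bounds of $S$ in $I$, and $J_S$ the set of upper bounds of $S$ in $J$. A pair $(i,j)\in I\times J$ lies in $I_S\times J_S$ precisely when $S$ is contained in the nonempty set $K\cap[i,j]$. Hence
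\[
F=\sum_{\emptyset\neq S\subseteq K}(-1)^{|S|+1}F[I_S,J_S].
\]
A minimal realization of $F[I_S,J_S]$ uses only inputs in $J_S$ and outputs in $I_S$. It becomes poset-causal when all its states are assigned to one element of $S$.
\end{proof}

All our lower bounds are obtained from functions with a single stable pole.

\begin{lem}\label{L:Pierce}
Let $H=[H_{ij}]$ be a real block matrix with $H_{ij}=0$ for $j\not\succeq i$, and put $F_H(\la)=(\la+1)^{-1}H$. Then $\delta(F_H)=\rank H$, and every realization \eqref{eqSys} of $F_H$ satisfies
\[
\sum_{k\in[i,j]}n_k\geq\rank H_{ij},\qquad i,j\in P.
\]
\end{lem}

\begin{proof}[\bf Proof]
Every realization has $CB=H$. This, together with a rank factorization of $H$, gives the first claim. In a poset-causal realization $H_{ij}=\sum_{k\in[i,j]}C_{ik}B_{kj}$, which gives the second.
\end{proof}

We specify such a matrix $H$ by placing each row (an output) and each column (an input) at a node. Several rows or columns may be placed at the same node.

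\begin{ex}\label{E:Cube}
On the cube $\Gamma_2^3$, consider the rank two matrix
\[
H_0=\begin{bmatrix}0&-1&-2\\1&0&-1\\2&1&0\end{bmatrix}.
\]
Place its rows at $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and its columns at $(0,1,1)$, $(1,0,1)$, $(1,1,0)$. The intervals belonging to the nonzero entries are the six edges of the cube on which one coordinate equals $1$ and another equals $0$. Each must contain a state, and a node lies on at most two of them. Thus $F_{H_0}$ has McMillan degree two but requires three states.
\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Realizations over posets of bounded dimension}\label{S:Upper}

Throughout this section $\cP$ is an induced subposet of $\Gamma(N_1,\ldots,N_d)$, with $d\geq2$.

\begin{thm}\label{T:Upper}
Put $\ell_c=1+\log_2\min\{n,N_c\}$. If $\tau(\cP)=1$, in particular if $\cP$ is a lattice, then
\[
\kappa_\cP(n)\leq n\,\ell_1\cdots\ell_{d-2}.
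\]
Without this assumption, $\kappa_\cP(n)\leq(2^{\tau(\cP)}-1)\,n\,\ell_1\cdots\ell_d$.
\end{thm}

The proof needs two lemmas. Call $F$ \emph{centred in direction $c$} if there is a $t\in\{0,\ldots,N_c-1\}$ such that $F_{ij}\neq0$ implies $i_c\leq t\leq j_c$. This property passes from $F$ to each $F[I,J]$.

\begin{lem}\label{L:Split}
Let $F\neq0$ be $\cP$-causal and let $1\leq c\leq d$. Then $F$ is a sum of functions $F[I,J]$ that are centred in direction $c$ and whose McMillan degrees add up to at most $\delta(F)(1+\log_2\min\{\delta(F),N_c\})$.
\end{lem}

\begin{proof}[\bf Proof]
For each $t$, causality gives $F=F^-+F^0+F^+$, where
\begin{gather*}
F^-=F[P,\{j\colon j_c<t\}],\qquad F^+=F[\{i\colon i_c>t\},P],\\
F^0=F[\{i\colon i_c\leq t\},\{j\colon j_c\geq t\}].
\end{gather*}
The function $F^0$ is centred. Put $a(t)=\delta(F[P,\{j\colon j_c\leq t\}])$. Then $\delta(F^-)=a(t-1)\leq a(t)$, and Lemma \ref{L:Zero} gives $\delta(F^+)\leq\delta(F)-a(t)$. In particular $\delta(F^-)+\delta(F^+)\leq\delta(F)$. If we split $F^-$ and $F^+$ recursively, the centred terms of each generation therefore have total degree at most $\delta(F)$.

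Taking the least $t$ with $a(t)>\delta(F)/2$ gives $\delta(F^\pm)\leq\delta(F)/2$. With this rule there are at most $1+\log_2\delta(F)$ generations. If instead $t$ is a median of the current range of $c$-th coordinates, there are at most $1+\log_2N_c$ generations.
\end{proof}

\begin{lem}\label{L:Plane}
Assume $\tau(\cP)=1$. If $F$ is $\cP$-causal and centred in the directions $1,\ldots,d-2$, then $\delta_\cP(F)=\delta(F)$.
\end{lem}

\begin{proof}[\bf Proof]
Let $t_1,\ldots,t_{d-2}$ be the centres, and let $(A,B,C)$ be a classical minimal realization on $\cX$. Let $\cV_a$ be the subspace reachable from the inputs $j$ with $j_{d-1}\leq a$, and $\cW_b$ the subspace reachable from those with $j_d\leq b$. Choose complements $\cX_{ab}$ such that
\[
\cV_a\cap\cW_b=\cX_{ab}\oplus\bigl((\cV_{a-1}\cap\cW_b)+(\cV_a\cap\cW_{b-1})\bigr).
\]
By induction, $\cV_a\cap\cW_b$ is the sum of the $\cX_{a'b'}$ with $a'\leq a$ and $b'\leq b$. With $w_{a,b}=\dim(\cV_a\cap\cW_b)$ we have
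\[
\dim\cX_{ab}=w_{a,b}-w_{a-1,b}-w_{a,b-1}+w_{a-1,b-1}.
\]
These numbers add up to $\dim\cX$, so $\cX=\bigoplus_{a,b}\cX_{ab}$.

Assign $\cX_{ab}$ to the grid point $(t_1,\ldots,t_{d-2},a,b)$. The spaces $\cV_a\cap\cW_b$ are $A$-invariant. The block column $B_j$ maps into $\cV_{j_{d-1}}\cap\cW_{j_d}$. The block row $C_i$ vanishes on $\cV_{i_{d-1}-1}$ and on $\cW_{i_d-1}$, because $F$ is causal. By minimality, $B_j\neq0$ implies $j_c\geq t_c$, and $C_i\neq0$ implies $i_c\leq t_c$, for all $c\leq d-2$. Hence the realization is causal over the grid.

It remains to move the states into $P$. A grid point $x$ that carries a state satisfies $i\preceq x\preceq j$ for some $i,j\in P$. Otherwise its states could be deleted without changing any $CA^kB$. Thus $I_x=\{i\in P\colon i\preceq x\}$ and the set of its upper bounds in $P$ form a complete pair. A single relay $\rho(x)$ for this pair is the least upper bound of $I_x$ in $\cP$. The map $\rho$ is order preserving. For $i,j\in P$, moreover, $i\preceq x$ implies $i\preceq\rho(x)$, and $x\preceq j$ implies $\rho(x)\preceq j$. Moving the states at $x$ to $\rho(x)$ gives a realization over $\cP$.
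\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Upper}]
Let $\delta(F)\leq n$. Applying Lemma \ref{L:Split} successively for $c=1,\ldots,e$, we write $F$ as a sum of functions that are centred in these directions and have total degree at most $n\ell_1\cdots\ell_e$. For the first claim, take $e=d-2$ and use Lemma \ref{L:Plane}. For the second, take $e=d$. The nonzero block rows and columns of each nonzero summand then form a complete pair, and Lemma \ref{L:Complete} applies.
\end{proof}

The realization just constructed is a parallel connection of minimal realizations of submatrices of $F$. In particular, it is stable whenever $F$ is stable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the exponent}\label{S:Lower}

We now show that the exponent $d-2$ in Theorem \ref{T:Upper} cannot be lowered.

\begin{thm}\label{T:Lower}
For every $d\geq3$ there is a $c_d>0$ with the following property. Let $n,N\geq3$ and $\mu=\min\{n,N\}$. Then there is an integer matrix $H$ of rank at most $n$ such that $F_H$ is $\Gamma_N^d$-causal and
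\[
\delta_{\Gamma_N^d}(F_H)\geq c_d\,n\Bigl(\frac{\log\mu}{\log\log\mu}\Bigr)^{d-2}.
\]
Consequently, \eqref{eqMain} holds.
\end{thm}

We first construct a large family of intervals such that no node lies in many of them. We then construct a causal matrix of small rank that forces a state into each interval. The theorem is proved in Subsection \ref{SS:Proof}.

\subsection{Shifted cells of a net}

Fix $d\geq3$ and an integer $m\geq d$. Define $M$ and choose a prime $q$ so that
\begin{equation}\label{eqParam}
M=d^2m^{d-1},\qquad (2M)^{2d+2}\leq q\leq2(2M)^{2d+2}.
\end{equation}
We work on $\Gamma=\Gamma_{q^m}^d$. Each coordinate $x_c$ of a point is written in base $q$, with digits $x_{c,1},\ldots,x_{c,m}$, the most significant first. Digits are also regarded as elements of the field $\BF_q$.

A \emph{shape} is a $d$-tuple $s$ of positive integers with sum $m+1$. There are $\binom{m}{d-1}\leq m^{d-1}$ shapes. An \emph{$s$-cell} is a subset $Q$ of $\Gamma$ obtained by prescribing the digits $x_{c,l}$ for all $c$ and all $l\leq s_c$. The prescribed digits with $l<s_c$ are its \emph{leading digits}, and the $d$ digits $x_{c,s_c}$ are its \emph{last digits}. Every cell is an interval $[\min Q,\max Q]$ of $\Gamma$.

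\begin{lem}\label{L:Net}
There are a set $\Lambda\subseteq\Gamma$ of $q^m$ points, a set $\cS$ of at least $2^{-d}\binom{m}{d-1}$ shapes, and for each $s\in\cS$ a family $\cB_s$ of $s$-cells, with the following properties.
\begin{itemize}
\item[(i)] $|\cB_s|\geq(1-d/M)q^m$ for each $s\in\cS$.
\item[(ii)] For each $s\in\cS$ and each direction $c$ there is an injective map $\pi_c\colon\cB_s\to\Lambda$ such that the $s$-cell containing $\pi_c(Q)$ arises from $Q$ by strictly increasing its last digit in direction $c$ and changing no other digit.
\item[(iii)] Every point of $\Gamma$ lies in at most $2dm$ cells of $\cB:=\bigcup_{s\in\cS}\cB_s$.
\end{itemize}
\end{lem}

\begin{proof}[\bf Proof]
\emph{The net.} For a polynomial $f\in\BF_q[X]$ of degree less than $m$, let $\varphi_{c,l}(f)$ be the coefficient of $(X-c)^{l-1}$ in its expansion at $c$. Suppose that $r_1,\ldots,r_d\geq0$ have sum $m$. Then the functionals $\varphi_{c,l}$ with $l\leq r_c$ form a basis of the dual space, because a polynomial in their common kernel is divisible by $\prod_c(X-c)^{r_c}$. For each shape $s$, the corresponding $m+1$ functionals satisfy a nontrivial relation
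\[
\sum_{c=1}^d\sum_{l\leq s_c}\alpha^s_{c,l}\,\varphi_{c,l}=0.
\]
Here $\alpha^s_{c,s_c}\neq0$ for every $c$, since deleting $\varphi_{c,s_c}$ leaves a basis.

Let $\eta_{c,l}\in\{1,-1\}$ be signs, to be chosen below. Let $\Lambda$ consist of the $q^m$ points with digits $x_{c,l}=\eta_{c,l}\varphi_{c,l}(f)$. The function
\[
L_s(x)=\sum_{c=1}^d\sum_{l\leq s_c}\alpha^s_{c,l}\,\eta_{c,l}\,x_{c,l}\in\BF_q
\]
is constant on $s$-cells, takes each value on exactly $q^m$ of them, and vanishes on $\Lambda$. Distinct points of $\Lambda$ lie in distinct $s$-cells. Hence each $s$-cell on which $L_s=0$ contains exactly one point of $\Lambda$.

\emph{The signs.} Call $\theta\in\BF_q$ \emph{admissible} for $s$ if there are integers $t_1,\ldots,t_d$ with
\begin{equation}\label{eqAdm}
0<t_c<q/M\quad\mbox{and}\quad\alpha^s_{c,s_c}\eta_{c,s_c}t_c=\theta\ \mbox{ in }\BF_q,\qquad c=1,\ldots,d.
\end{equation}
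Divide $[0,q)$ into $M$ equal half-open intervals. By the pigeonhole principle, there are at least $q/M^d$ values of $\theta$ for which the residue vectors $(\theta/\alpha^s_{c,s_c})_{c=1}^d$ lie in the same product of intervals. Subtract one of these values from the others. This gives at least $q/M^d-1$ values $\theta$ for which each $\theta/\alpha^s_{c,s_c}$ is represented by an integer $u_c$ with $0<|u_c|<q/M$. Some sign pattern of $(u_1,\ldots,u_d)$ is shared by at least
\[
2^{-d}\Bigl(\frac{q}{M^d}-1\Bigr)\geq\frac{q}{2(2M)^d}\geq M\sqrt q
\]
of these values. If $(\eta_{c,s_c})_{c=1}^d$ is this pattern, they are all admissible, with $t_c=|u_c|$. For independent uniform signs this happens with probability $2^{-d}$. We can therefore fix the signs so that at least $2^{-d}\binom{m}{d-1}$ shapes have at least $M\sqrt q$ admissible values. Let $\cS$ be the set of these shapes.

\emph{The shifts.} For each $s\in\cS$ choose an admissible $\theta_s$, uniformly and independently. Fix $x\in\Gamma$. The equation $L_s(x)=-\theta_s$ holds with probability at most $1/(M\sqrt q)$. Since $|\cS|\leq M$, the probability that it holds for more than $2dm$ shapes is at most
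\[
\Bigl(\frac{|\cS|}{M\sqrt q}\Bigr)^{2dm+1}\leq q^{-dm-1/2}.
\]
As $|\Gamma|=q^{dm}$, we can fix the $\theta_s$ so that every $x\in\Gamma$ satisfies at most $2dm$ of these equations.

For $s\in\cS$, let $t_1,\ldots,t_d$ belong to $\theta_s$ as in \eqref{eqAdm}. Let $\cB_s$ consist of the $s$-cells on which $L_s=-\theta_s$ and whose last digits satisfy $x_{c,s_c}+t_c\leq q-1$ for all $c$. Then (iii) holds.

Among the $q^m$ cells with $L_s=-\theta_s$, the digit $x_{c,s_c}$ takes all values equally often, because the equation can be solved for the last digit in another direction. The condition in direction $c$ thus excludes a fraction $t_c/q<1/M$ of these cells. This proves (i).

Finally, adding $t_c$ to the last digit of $Q\in\cB_s$ in direction $c$ produces a cell on which $L_s=0$. Let $\pi_c(Q)$ be the point of $\Lambda$ in that cell. This map satisfies (ii).
\end{proof}

\subsection{A causal matrix of small rank}

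The family $\cB$ has on the order of $m^{d-1}q^m$ cells. The next lemma forces a state into each of them with McMillan degree at most $2q^m$.

\begin{lem}\label{L:Matrix}
There is an integer matrix $H$, with rows and columns indexed by $\cB$, such that all diagonal entries equal $1$, $\rank H\leq2q^m$, and
\begin{equation}\label{eqCausal}
H(Q',Q)\neq0\quad\Longrightarrow\quad\min Q'\preceq\max Q.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
\emph{One shape.} Fix $s\in\cS$. Let $\Pi_c$ be the $\cB_s\times\Lambda$ matrix with entry $1$ at each position $(Q,\pi_c(Q))$ and zeros elsewhere. Put $G_s=\Pi_1+\cdots+\Pi_d$. By Lemma \ref{L:Net}(ii),
\begin{equation}\label{eqG}
G_s(Q,v)\neq0\quad\Longrightarrow\quad\min Q\preceq v.
\end{equation}
Fix a direction $a$. Since $\pi_a$ is injective,
\[
G_s\Pi_a^\intercal=I+E_a,\qquad\mbox{where } E_a=\sum_{c\neq a}\Pi_c\Pi_a^\intercal.
\]
If $E_a(Q',Q)\neq0$, then $\pi_c(Q')=\pi_a(Q)$ for some $c\neq a$. In that case $Q'$ and $Q$ have the same leading digits. In every direction other than $a$, the last digit of $Q'$ is at most that of $Q$, with strict inequality in direction $c$. Hence $E_a$ is nilpotent, and
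\[
R_{s,a}:=\Pi_a^\intercal\sum_{k\geq0}(-E_a)^k
\]
is an integer matrix with $G_sR_{s,a}=I$.

Suppose that $R_{s,a}(v,Q)\neq0$. Then $v=\pi_a(Q')$ for a cell $Q'$ that has the leading digits of $Q$ and whose last digits outside direction $a$ are at most those of $Q$. Therefore
\begin{equation}\label{eqR}
v\mbox{ has the leading digits of }Q,\quad\mbox{and}\quad v_c\leq(\max Q)_c\ \mbox{ for all }c\neq a.
\end{equation}
The columns of $R_{s,a}-R_{s,1}$ lie in the kernel of the surjective matrix $G_s$. By Lemma \ref{L:Net}(i),
\begin{equation}\label{eqDiff}
\rank(R_{s,a}-R_{s,1})\leq|\Lambda|-|\cB_s|\leq dq^m/M.
\end{equation}

\emph{Definition of $H$.} All shapes have the same sum. For $s'\neq s$ we can therefore choose a direction $a=a(s',s)$ with $s'_a<s_a$. Put $a(s,s)=1$, and define the block of $H$ with rows $\cB_{s'}$ and columns $\cB_s$ to be
\[
G_{s'}R_{s,a(s',s)}.
\]
The diagonal blocks are identity matrices, so they satisfy \eqref{eqCausal}.

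\emph{Causality.} Let $Q'\in\cB_{s'}$ and $Q\in\cB_s$, with $s'\neq s$ and $H(Q',Q)\neq0$. Write $a=a(s',s)$. There is a $v\in\Lambda$ with $G_{s'}(Q',v)\neq0$ and $R_{s,a}(v,Q)\neq0$. For $c\neq a$, \eqref{eqG} and \eqref{eqR} give
\[
(\min Q')_c\leq v_c\leq(\max Q)_c.
\]
For direction $a$, let $\bar v_a$ be obtained from $v_a$ by replacing all digits after position $s_a-1$ by zero. The digits of $(\min Q')_a$ after that position are already zero, since $s'_a\leq s_a-1$. Hence $(\min Q')_a\leq v_a$ implies $(\min Q')_a\leq\bar v_a$. By the first part of \eqref{eqR}, $\bar v_a\leq(\max Q)_a$. This proves \eqref{eqCausal}.

\emph{Rank.} The block matrix $H'=[G_{s'}R_{s,1}]_{s',s\in\cS}$ factors through $\BR^\Lambda$, so its rank is at most $q^m$. In block column $s$ of $H-H'$, every row lies in the sum of the row spaces of the matrices $R_{s,a}-R_{s,1}$, $a=2,\ldots,d$. By \eqref{eqDiff}, this block column has rank at most $d^2q^m/M$. By the choice of $M$,
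\[
\rank H\leq q^m+|\cS|\,d^2q^m/M\leq2q^m.\qedhere
\]
\end{proof}

\subsection{Counting the states}\label{SS:Proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Lower}]
By \eqref{eqParam}, $q\leq m^{C}$ for a constant $C$ that depends only on $d$. Hence there is a $\gamma>0$, also depending only on $d$, such that for all sufficiently large $\mu$ the integer
\[
m=\lfloor\gamma\log\mu/\log\log\mu\rfloor
\]
satisfies $m\geq d$ and $2q^m\leq\mu$. The cells of $\Gamma=\Gamma_{q^m}^d$ are then also intervals of $\Gamma_N^d$. Put $k=\lfloor n/(2q^m)\rfloor$, so that $kq^m\geq n/4$.

Let $H$ be the matrix of Lemma \ref{L:Matrix}. The matrix $H\otimes I_k$ has rank at most $n$. Place its $k$ rows indexed by $Q$ at $\min Q$, and its $k$ columns indexed by $Q$ at $\max Q$. By \eqref{eqCausal}, the function $F=F_{H\otimes I_k}$ is $\Gamma_N^d$-causal.

The block of $H\otimes I_k$ at $(\min Q,\max Q)$ contains $I_k$ as a submatrix. By Lemma \ref{L:Pierce}, every poset-causal realization of $F$ has at least $k$ states in each cell of $\cB$. By Lemma \ref{L:Net}(iii), each state lies in at most $2dm$ of these cells. Since $|\cB_s|\geq q^m/2$, we obtain
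\[
\delta_{\Gamma_N^d}(F)\geq\frac{k|\cB|}{2dm}
\geq\frac{kq^m}{2^{d+2}dm}\binom{m}{d-1}
\geq\frac{n\,m^{d-2}}{2^{d+4}d^{\,d}}.
\]
This proves the lower bound for large $\mu$. For the remaining values of $\mu$, place $I_n$ at a single node and decrease $c_d$. The upper bound in \eqref{eqMain} is Theorem \ref{T:Upper}.
\end{proof}

\subsection{Grids with two long sides}

The first bound of Theorem \ref{T:Upper} does not depend on the last two side lengths. When these are unrestricted, a different construction attains it up to a factor depending only on $d$.

\begin{prop}\label{P:Slab}
Let $e=d-2\geq1$, $h\geq1$ and $N=2^{eh}$. If $N'$ is sufficiently large, then on the $d$-dimensional grid $\Gamma=\Gamma(N,\ldots,N,N',N')$ we have
\[
(h/2)^e\leq\sup_F\frac{\delta_\Gamma(F)}{\delta(F)}\leq(1+eh)^e,
\]
where $F$ runs over the nonzero strictly proper $\Gamma$-causal functions.
\end{prop}

\begin{proof}[\bf Proof]
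The upper bound is part of Theorem \ref{T:Upper}. For the lower bound, take a complete binary tree with leaves $0,\ldots,2^h-1$. Order its inner vertices so that each lies between its left and right subtrees. Let $W$ be the set of words of length $1,\ldots,e$ whose letters are inner vertices. Let $\leq_1$ and $\leq_2$ be the lexicographic orders on $W$ for the increasing and the decreasing order of the letters, respectively. In both, a word precedes its extensions.

The Kronecker power $H_0^{\otimes|W|}$ of the matrix in Example \ref{E:Cube} has rank $2^{|W|}$. It is causal on the poset of triples $(y,z,t)$ of strings in $\{0,1\}^W$. We move its rows and columns to $\Gamma$ by an order preserving map $\Phi$, defined as follows. For a word $u$ of length less than $e$, possibly empty, descend the tree and turn right at a vertex $v$ precisely when $t_{uv}=1$. The leaf $g_u(t)$ that is reached is a nondecreasing function of $t$. Put
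\[
\Phi_c=\sum_{|u|=c-1}g_u(t)<N,\qquad c=1,\ldots,e.
\]
Let $\Phi_{d-1}$ and $\Phi_d$ be the binary numbers obtained by reading $y$ in the order $\leq_1$ and $z$ in the order $\leq_2$, the most significant bit first. Any $N'\geq2^{|W|}$ will do.

Let $w=v_1\cdots v_e\in W$. A word that is not a prefix of $w$ lies to the \emph{left} or \emph{right} of $w$ according as its first differing letter is smaller or larger. Choose a bit $\xi_u$ for each such word $u$, subject to one condition: for every $c$, the bits $\xi_{v_1\cdots v_{c-1}v}$, with $v$ a proper ancestor of $v_c$, direct the descent to $v_c$. Define an interval $Q(w,\xi)$ by
\[
(y_u,z_u,t_u)=
\begin{cases}
(1,0,*)&\mbox{if $u$ is a prefix of $w$, including $u=w$},\\
(1-\xi_u,*,\xi_u)&\mbox{if $u$ is to the left of $w$},\\
(*,1-\xi_u,\xi_u)&\mbox{if $u$ is to the right of $w$},
\end{cases}
\]
where $*$ is a free bit. This is a product of edges from Example \ref{E:Cube}, so it belongs to a nonzero matrix entry. The number of pairs $(w,\xi)$ is
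\[
2^{|W|-e}\Bigl(\sum_v2^{-\operatorname{depth}(v)}\Bigr)^e=2^{|W|}(h/2)^e.
\]
By Lemma \ref{L:Pierce}, it suffices to show that the intervals $[\Phi(\min Q),\Phi(\max Q)]$ are pairwise disjoint.

Suppose that those of $Q=Q(w,\xi)$ and $Q'=Q(w',\xi')$ meet. Then the $y$-bits of $Q$ and $Q'$ agree on every initial segment of $\leq_1$ on which both are fixed. The same holds for the $z$-bits and $\leq_2$. If $w=w'$, this gives $\xi=\xi'$.

Otherwise, let $w$ and $w'$ first differ at position $c$, say with $v_c<v'_c$, and put $u_0=v_1\cdots v_{c-1}$. The $y$-bits agree up to and including $u_0v_c$, and the $z$-bits agree up to and including $u_0v'_c$. In particular, $\xi_{uv}=\xi'_{uv}$ for all $u\neq u_0$ of length $c-1$ and all letters $v$. Thus the terms of $\Phi_c$ other than $g_{u_0}$ have the same constant values on $Q$ and $Q'$. The values of $g_{u_0}$ on $Q$ and $Q'$ are leaves below $v_c$ and $v'_c$, respectively. Hence one of these two vertices is an ancestor of the other.

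If $v_c$ is the ancestor, then $\xi'_{u_0v_c}=1$. The $y$-bit at $u_0v_c$ is then $0$ on $Q'$ and $1$ on $Q$. If $v'_c$ is the ancestor, then $\xi_{u_0v'_c}=0$. The $z$-bit at $u_0v'_c$ is then $1$ on $Q$ and $0$ on $Q'$. Both cases contradict the agreement of these bits.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A dichotomy for classes of posets}\label{S:Dich}

We now drop the assumption of bounded dimension. For a class $\fC$ of finite posets, put $\kappa_\fC(n)=\sup_{\cP\in\fC}\kappa_\cP(n)$.

\begin{thm}\label{T:Dich}
Every finite poset $\cP$ satisfies
\begin{equation}\label{eqDich}
\tau(\cP)\leq\kappa_\cP(1),\qquad\beta(\cP)\leq2^{\kappa_\cP(2)},\qquad
\kappa_\cP(n)\leq(2^{\tau(\cP)}-1)\,n^{2\beta(\cP)+1}.
\end{equation}
In particular, the following are equivalent for a class $\fC$ of finite posets:
\begin{itemize}
\item[(i)] $\kappa_\fC(2)<\infty$;
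\item[(ii)] the relay number and the crown number are bounded on $\fC$;
\item[(iii)] $\kappa_\fC(n)$ is bounded by a polynomial in $n$.
\end{itemize}
\end{thm}

The last inequality in \eqref{eqDich} is proved by induction, in the following form. For $I,J\subseteq P$, let $\beta(I,J)$ be the largest $b$ for which \eqref{eqCrown} holds with all $i^k\in I$ and all $j^l\in J$.

\begin{lem}\label{L:Poly}
Let $F$ be $\cP$-causal. If $\beta(I,J)\leq b$ and $\delta(F[I,J])\leq n$, then
\[
\delta_\cP(F[I,J])\leq(2^{\tau(\cP)}-1)\,n^{2b+1}.
\]
\end{lem}

\begin{proof}[\bf Proof]
We use induction on $b$ and, for fixed $b$, on $n$. We may assume that $F[I,J]\neq0$. After deleting indices, we may also assume that its block rows in $I$ and block columns in $J$ are all nonzero. If $(I,J)$ is complete, Lemma \ref{L:Complete} applies. This covers the case $b=0$.

Otherwise, choose $j\in J$ such that $I'=\{i\in I\colon j\not\succeq i\}$ is nonempty, and put $r=\delta(F[I',J])$. Then $r\geq1$. Block column $j$ is nonzero and $F[I',\{j\}]=0$, so Lemma \ref{L:Zero} gives $r\leq n-1$.

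Set $J_0=J$. As long as $F[I',J_{l-1}]\neq0$, choose $i^l\in I'$ with $F[\{i^l\},J_{l-1}]\neq0$, and put
\[
J_l=\{j'\in J_{l-1}\colon j'\not\succeq i^l\}.
\]
Lemma \ref{L:Zero}, applied to $F[I',J_{l-1}]$, shows that $\delta(F[I',J_l])<\delta(F[I',J_{l-1}])$. The process therefore stops after $L\leq r$ steps, with $F[I',J_L]=0$. By Lemma \ref{L:Zero} again, $\delta(F[I,J_L])\leq n-r$. Now write
\[
F[I,J]=F[I',J]+F[I\setminus I',J_L]+\sum_{l=1}^LF[I\setminus I',J_{l-1}\setminus J_l].
\]
The first two terms have degrees at most $r$ and $n-r$, both less than $n$.

For the remaining terms we have $\beta(I\setminus I',J_{l-1}\setminus J_l)\leq b-1$. Indeed, $j$ lies above all of $I\setminus I'$, and $i^l$ lies below all of $J_{l-1}\setminus J_l$, while $j\not\succeq i^l$. Any configuration \eqref{eqCrown} in these two sets can thus be extended by the pair $(i^l,j)$. The claim follows from the induction hypotheses, because
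\[
r^{2b+1}+(n-r)^{2b+1}+r\,n^{2b-1}\leq n^{2b-1}\bigl(r^2+(n-r)^2+r\bigr)\leq n^{2b+1}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:Dich}]
Let $(I,J)$ be a complete pair, and let $H$ be the all-ones matrix with one row at each $i\in I$ and one column at each $j\in J$. Then $\delta(F_H)=1$. By Lemma \ref{L:Pierce}, the nodes that carry states in a poset-causal realization of $F_H$ form a relay set. Hence $\tau(\cP)\leq\kappa_\cP(1)$.

Next, suppose that \eqref{eqCrown} holds. Place row $k$ of $H=[k-l]_{k,l=1}^b$ at $i^k$, and column $l$ at $j^l$. Then $F_H$ is $\cP$-causal and has degree at most two. Let $K$ be the set of nodes that carry states in a smallest poset-causal realization, so that $|K|\leq\kappa_\cP(2)$. For $k\neq l$ there is an $x\in K\cap[i^k,j^l]$. Since $j^l\not\succeq i^l$, we have $x\not\succeq i^l$. The $b$ sets $\{x\in K\colon x\succeq i^k\}$ are therefore distinct, and $b\leq2^{|K|}$.

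The third inequality is Lemma \ref{L:Poly} with $I=J=P$. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) follow from \eqref{eqDich}, and (iii)$\Rightarrow$(i) is immediate.
\end{proof}

The next two examples show that degree two cannot be replaced by degree one, and that no single exponent works for all classes.

\begin{ex}
Let $\fC$ consist of the Boolean lattices $\Gamma_2^b$, $b\geq1$. These have $\tau=1$, so $\kappa_\fC(1)=1$ by \eqref{eqDich}. The atoms of $\Gamma_2^b$ and their complements satisfy \eqref{eqCrown}, so $\kappa_\fC(2)=\infty$.
\end{ex}

\begin{ex}
We use the following consequence of Balla's bipartite version \cite{B24} of a theorem of Alon and Szegedy \cite{AS99}. For every $e>0$ there is a $t\geq2$ such that, for arbitrarily large $n$, some set $V$ of at least $n^e$ nonzero vectors in $\BR^n$ has this property: for any two $t$-element subsets of $V$, a vector of the first is orthogonal to a vector of the second.

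Form the poset with minimal elements $i^v$ and maximal elements $j^v$, for $v\in V$, in which $j^w\succ i^v$ precisely when $\langle v,w\rangle\neq0$. Every complete pair has $\min\{|I|,|J|\}<t$. Since both $I$ and $J$ are relay sets, $\tau<t$. Also $\beta<2t$, since a configuration \eqref{eqCrown} with $b=2t$ contains a complete pair with $|I|=|J|=t$. The class of these posets thus satisfies the conditions of Theorem \ref{T:Dich}.

The Gram matrix of $V$, with row $v$ at $i^v$ and column $w$ at $j^w$, is causal and has rank at most $n$. Its diagonal entries are nonzero and belong to the disjoint intervals $\{i^v,j^v\}$. By Lemma \ref{L:Pierce}, $\kappa_\fC(n)\geq n^e$ for arbitrarily large $n$.
\end{ex}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We compared the size of minimal poset-causal realizations with the McMillan degree. A bound independent of the number of subsystems exists on a class of posets precisely when its relay and crown numbers are bounded, and the bound can then be taken polynomial. On the class of lattices of order dimension at most $d$, for fixed $d\geq3$, the worst case is $n(\log n)^{d-2+o(1)}$. The lower bound applies to every poset-causal realization of the functions constructed, so it limits every structure-preserving Kalman reduction.

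Some questions are not settled here. The two sides of \eqref{eqMain} differ by a factor of order $(\log\log\mu)^{d-2}$, and we have not determined the best exponent in \eqref{eqDich} as a function of the crown number. Finally, for lattices of order dimension $d\geq2$ the construction of Section \ref{S:Upper} is within a factor $(1+\log_2n)^{d-2}$ of the minimum for every transfer function of degree $n$, but it need not attain the minimum.

\end{document}
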